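\documentclass{article}
\usepackage{amsmath,amssymb,latexsym}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newcommand{\proof}{\noindent {\em Proof.\ \ }}
\newcommand{\qed}{\hfill \mbox{$\Box$}\medskip}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\occ}{\mathtt{Occ}}
\newcommand{\occcost}{\mathtt{OccCost}}
\newcommand{\gacwo}{\textsc{NoGACWipeOut}}

\begin{document}

\title{The Complexity of Propagating Counting Constraints\\ on One or Two Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many global constraints restrict how often each value occurs in one or
more sequences of variables. Such a constraint is specified by its set
$K$ of allowed occurrence vectors. We classify all these constraints on
two sequences of distinct variables. Generalised arc consistency (GAC)
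can be enforced in polynomial time if $K$ is a jump system, and is
NP-hard otherwise. The algorithm extends the general factor theorem of
Cornu\'ejols from one dimension to two, and handles relations outside
the coverable class of Kazda, Kolmogorov and Rol\'{\i}nek. The hardness
result holds for any number of sequences, whereas the algorithm is
limited to two. On a single sequence, we also classify all constraints
that bound from above a sum of occurrence costs. GAC is polynomial if
the cost function agrees with its convex envelope except at isolated
points, and NP-hard otherwise.
\end{abstract}

\section{Introduction}

Counting is one of the main uses of global constraints. The
\texttt{AllDifferent} and \texttt{Gcc} constraints bound the number of
occurrences of each value in a sequence of variables
\cite{regin94,regin96}. The \texttt{Same}, \texttt{UsedBy} and
\texttt{Disjoint} constraints compare the occurrences in two sequences.
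Applications bring many more such rules. Suppose we are assigning
trainees and supervisors to shifts. No shift may have exactly one
trainee, and on each shift the trainees may outnumber the supervisors
by at most two. Can this rule be propagated completely in polynomial
time? Does the answer change if two is replaced by one?

Bessiere, Hebrard, Hnich and Walsh \cite{bhhw} proposed computational
complexity as the tool for such questions. They proved that enforcing
generalised arc consistency (GAC) is NP-hard on \texttt{NValue},
\texttt{Disjoint}, \texttt{Common} and several other constraints, which
they treated one at a time. They also asked whether tractability or
intractability can be read from the description of a constraint. For
one sequence and a set of allowed counts, graph factor theory gives the
answer. The problem is polynomial if the set never skips two
consecutive integers, and NP-hard otherwise
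\cite{lovasz72,cornuejols,samer}. To our knowledge, no such
classification was available for two sequences, which is the setting of
\texttt{Disjoint}, \texttt{Common} and \texttt{Among} with variables.

We give this classification. Let $K\subseteq\N^2$ be the set of pairs of
counts that a value may have. We prove that GAC is polynomial if $K$ is
a \emph{jump system} and NP-hard if it is not. We assume nothing about
$K$ beyond a polynomial membership test. For instance, the rule on
trainees is tractable as stated, and becomes NP-hard when two is
replaced by one. The main work is in the algorithm. It solves a matching
problem in which values may take certain \emph{forbidden} counts, and
then repairs all the violations by a parity argument.

We prove two further results. First, the hardness half holds for any
number of sequences. We do not know whether the converse holds for three
or more. Second, on one sequence we classify every constraint which
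bounds from above a sum of occurrence costs. This class contains the two
halves of \texttt{NValue} and many soft constraints.

Section~\ref{sec:back} gives the definitions and the results we quote.
Section~\ref{sec:hard} proves intractability and Section~\ref{sec:easy}
presents the algorithm. Costs are the subject of Section~\ref{sec:cost}.
We apply the results in Section~\ref{sec:use}, compare them with earlier
work in Section~\ref{sec:related} and conclude in
Section~\ref{sec:conc}.

\section{Theoretical Background}\label{sec:back}

Each variable $X$ has a finite non-empty domain $D(X)$, given as a list.
A constraint is GAC if every value of every variable extends to a
satisfying assignment within the domains. Following \cite{bhhw}, we call
\gacwo\ the problem of deciding whether a satisfying assignment exists.
Enforcing GAC answers this question. Conversely, GAC can be enforced by
asking it once for each value of each variable.

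Consider $k$ sequences containing $n$ variables in total, all distinct,
and a finite set $V$ of values that includes all the domains. Given an
assignment, the \emph{count} of $v\in V$ is the vector $c(v)\in\N^k$
whose $i$th entry is the number of variables of the $i$th sequence that
take $v$. Here $\N$ contains $0$. For a fixed $K\subseteq\N^k$, the
constraint $\occ_K$ holds iff
\[ c(v)\in K \quad\mbox{for all } v\in V. \]
For $k=1$, a fixed $f:\N\to\Z\cup\{+\infty\}$ and an integer variable
$N$, the constraint $\occcost_f$ holds iff
\[ \sum_{v\in V} f(c(v))\le N. \]
Constraints must be checkable in polynomial time. We therefore assume
that membership in $K$ and the values of $f$ can be computed in time
polynomial in the counts.

All norms and distances are $\ell_1$. Two integer points are
\emph{adjacent} if they are at distance one. The \emph{parity} of a
point is that of the sum of its entries. A \emph{box} is a product of
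integer intervals. A \emph{step from $x$ towards $y$} is a vector
$s=\pm e_i$ such that $x+s$ is closer to $y$ than $x$ is. A set
$J\subseteq\Z^m$ is a \emph{jump system} \cite{bc} if it satisfies the
following axiom.
\begin{quote}
For all $x,y\in J$ and every step $s$ from $x$ towards $y$, either
$x+s\in J$, or $x+s+t\in J$ for some step $t$ from $x+s$ towards $y$.
\end{quote}
We allow the empty set. In one dimension, the axiom says that successive
members of $J$ differ by at most two. We use three published results.

\begin{fact}[Bouchet and Cunningham \cite{bc}]\label{f:bc}
Finite jump systems are closed under products, translation, negation of
coordinates, projection, intersection with a box, and Minkowski sum.
\end{fact}

\begin{fact}[Edmonds and Johnson \cite{ej}; see also \cite{schrijver}]\label{f:ej}
Let $M$ be an integer matrix in which the absolute values in each column
sum to at most two. The integer program
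$\min\{w\cdot z \mid Mz=a,\ l\le z\le u\}$ can be solved in polynomial
time.
\end{fact}

The third is needed only in Section~\ref{sec:cost}. Suppose each vertex
$v$ of a graph has a set $L_v$ of allowed degrees which is a
one-dimensional jump system. A \emph{factor} is a set of edges giving
each vertex an allowed degree. Two members of $L_v$ are in the same
\emph{block} if they have the same parity and no member of the other
parity lies between them.

\begin{fact}[Dudycz and Paluch \cite{dp}; see also \cite{kobayashi}]\label{f:dp}
Let the edges have rational weights. If a factor does not have minimum
weight, there is a lighter factor in which the degrees of all but at
most two vertices remain in the same block.
\end{fact}

\section{Intractable Counting Constraints}\label{sec:hard}

We first show that any failure of the jump axiom gives intractability.
The reduction has few tools at its disposal, since all values are
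subject to the same set $K$ and there are no other constraints. We must
therefore choose the failure with some care.

A \emph{violation} is a triple $(\alpha,\beta,s)$ such that
$\alpha,\beta\in K$, $s$ is a step from $\alpha$ towards $\beta$, and
the axiom fails for them. Note that $\|\beta-\alpha\|\ge3$. Coordinate
$i$ is \emph{rising} if $\beta_i>\alpha_i$ and \emph{falling} if
$\beta_i<\alpha_i$. It is \emph{open} if, on every line in direction
$e_i$, the $i$th entries of the points of $K$ form one of the sets
$\emptyset$, $\{0\}$ or $\{a,a+1,\ldots\}$. A \emph{long gap} is a pair
of successive points of $K$ on an axis-parallel line which are at
distance at least three.

\begin{lemma}\label{l:violation}
If $K\subseteq\N^k$ is not a jump system, it has a violation
$(\alpha,\beta,s)$ with the following properties. Number the coordinates
so that $s=\pm e_1$, and let $U$ be the set of open falling coordinates
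other than $1$.
\begin{enumerate}
\item Either $s=e_1$ and $\alpha,\beta$ differ only in coordinate $1$,
or $K$ has no long gap and they differ in at least two coordinates.
\item $\beta_i=0$ for all $i\in U$.
\item If $\gamma\in K$, $\gamma_1\ne\alpha_1$, and $\gamma_i$ lies
between $\alpha_i$ and $\beta_i$ for all $i\notin U$, then
$\gamma=\beta$.
\end{enumerate}
\end{lemma}

\proof
If there is a long gap, take its lower and upper ends as $\alpha$ and
$\beta$. Suppose there is none, so that every violation involves at
least two coordinates. Call a coordinate \emph{special} for a violation
if it is not the coordinate of the step and exactly one of the two
points is zero there. Choose a violation with the fewest special
coordinates. Break ties in favour of a positive step, and then in favour
of the smallest distance.

Let $\gamma\in K$ lie in the box spanned by $\alpha$ and $\beta$, with
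$\gamma_1\neq\alpha_1$. Then $(\alpha,\gamma,s)$ is a violation with no
new special coordinate, so $\gamma=\beta$. This is the third property
within the box. For $i\in U$ it gives $\beta+e_i\notin K$. As $i$ is
open, $\beta_i=0$ and $\beta$ is the only point of $K$ on its line in
direction $e_i$.

Now suppose $\gamma$ satisfies the conditions of the third property but
is outside the box. Then $\gamma_i>\alpha_i$ for some $i\in U$. We claim
that $(\beta,\gamma,e_i)$ is a violation. Neither $\beta+e_i$ nor
$\beta+2e_i$ is in $K$. For any other step $t$ from $\beta+e_i$ towards
$\gamma$, the point $\beta+e_i+t$ is in the box, differs from $\beta$,
and has first entry different from $\alpha_1$. Hence it is not in $K$
either.

Coordinate $i$ was special for the old violation and is not for the new
one. The only coordinate that can have become special is $1$, and this
requires $s=-e_1$. The new violation thus has fewer special coordinates,
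or has as many and replaces a negative step by a positive one. This
contradicts our choice.
\qed

\begin{theorem}\label{t:hard}
For any $k$ and any $K\subseteq\N^k$ that is not a jump system,
\gacwo\ is NP-complete on $\occ_K$.
\end{theorem}

\proof
Membership in NP is clear. We transform 3-dimensional matching. There
are three disjoint sets of $\ell$ elements, the \emph{dimensions}, and a
set of triples with one element from each. We ask for $\ell$ disjoint
triples. This is NP-complete even if every element is in at least one
and at most three triples \cite{gj}.

Take the violation of Lemma~\ref{l:violation}. To \emph{preload} a value
with $p\in\N^k$ is to add, for each $i$, $p_i$ variables to sequence $i$
that can take only this value. Each triple is a value, preloaded with
the coordinatewise minimum of $\alpha$ and $\beta$. Give sequence $i$ a
total of $|\beta_i-\alpha_i|$ \emph{slots}. There are at least three
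slots, so we can associate a dimension with each slot and use all three
dimensions.

For each slot and each element of its dimension we add a gadget. Let $i$
be the sequence of the slot and $G$ the set of triples containing the
element. All variables of the gadget belong to sequence $i$.
\begin{enumerate}
\item If $i$ is rising, add one variable with domain $G$.
\item If $i=1$ is falling, add a value $g$ preloaded with $\alpha+s$,
and a variable with domain $\{v,g\}$ for each $v\in G$.
\item If $i\in U$, add a value $g$ preloaded with $\alpha$, a variable
with domain $\{v,g\}$ for each $v\in G$, and a variable with domain
$\{u,v\}$ for each pair of distinct $u,v\in G$.
\item Otherwise $i\ne1$ is falling and not open, and $K$ has no long
gap. Some line in direction $e_i$ therefore either skips a single point
or meets $K$ in a bounded non-empty interval other than $\{0\}$. So there
is $p\in K$ with $p+e_i\notin K$ for which one of the following applies.
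\begin{enumerate}
\item $p+2e_i\in K$. For each $v\in G$, add a value $g_v$ preloaded with
$p$ and a variable with domain $\{v,g_v\}$. Add one further variable
with domain $\{g_v\mid v\in G\}$.
\item $p+2e_i\notin K$ and $p_i\ge1$. Add a value $g$ preloaded with
$p-e_i$, and a variable with domain $\{v,g\}$ for each $v\in G$.
\end{enumerate}
\end{enumerate}

Consider a satisfying assignment. Outside $U$, the count of a triple $v$
lies between $\alpha$ and $\beta$. By Lemma~\ref{l:violation}, either
$c(v)_1=\alpha_1$ or $c(v)=\beta$. In the second case we say that $v$ is
\emph{chosen}. A chosen triple takes every gadget variable available to
it in the rising sequences, and none in the falling sequences.

Gadgets 1 and 3 thus allow at most one chosen triple in $G$. So does
gadget 4(a), as each $g_v$ takes both of its gadget variables or
neither. So does gadget 4(b), as $g$ cannot take two or three. At least
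one slot has gadgets of these kinds, so at most $\ell$ triples are
chosen. On the other hand, a gadget of sequence 1 forces
$c(v)_1\ne\alpha_1$ for some $v\in G$. This is immediate for gadget 1,
and follows from $\alpha+s\notin K$ for gadget 2. Hence exactly $\ell$
triples are chosen. In each dimension they cover every element at most
once, or cover every element at least once. They are therefore disjoint.

Conversely, suppose we are given $\ell$ disjoint triples. In each gadget,
let $v$ be the one that lies in $G$. In gadget 1, the variable takes $v$.
In the other gadgets, the variable shared by $v$ and a new value takes
the new value, and the corresponding variables of the other triples take
their triple. The last variable of gadget 4(a) takes $g_v$. Each pair
variable of gadget 3 takes a triple other than $v$. The given triples
have count $\beta$. Every other value has a count $p$ or $p+2e_i$ allowed
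by gadget 4, or has count $\alpha$ plus a non-negative vector supported
on $U$. The latter is in $K$ because each $i\in U$ is open and
$\alpha_i\ge1$.
\qed

\section{Tractable Counting Constraints}\label{sec:easy}

We now prove the converse for two sequences, allowing each value its own
set of counts. We need a way to repair violations, and a way to
approximate a planar jump system by a set that matching can handle. We
develop these in turn.

\subsection{Repairing violations}\label{sec:repair}

Let $I$ be a finite set of \emph{indices} and let
$J\subseteq\Z^I\times\Z^I$ be a product of finite jump systems, its
\emph{components}. A point $x=(b,p)$ has two entries, $b_i$ and $p_i$, at
each index $i$. It also has a parity in each component. Put
$\delta(x)=b-p$ and call $\|\delta(x)\|$ the \emph{defect} of $x$. A
point of $J$ is a \emph{solution} if its defect is zero and a
\emph{near-solution} if its defect is one. The \emph{hole} of a
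near-solution is the index where $\delta$ is not zero.

Let $x,y\in J$ and let $s$ be a step from $x$ towards $y$ that lowers the
defect. To \emph{push} $x$ towards $y$ is to replace it by $x+s$ if this
is in $J$, and otherwise by a point $x+s+t\in J$ given by the axiom. In
the first case, the defect drops by one and one parity changes. In the
second case, $s$ and $t$ must be in the same component, so no parity
changes, and the defect does not grow.

A push is available whenever $|\delta_i(x)|>|\delta_i(y)|$ for some $i$.
If $x$ and $y$ are near-solutions, a push is available unless they agree
on both entries at the hole $i$ of $x$. Indeed, suppose
$\delta_i(x)=1$, the other sign being symmetric. If there is no push
then $b_i(y)\ge b_i(x)$ and $p_i(y)\le p_i(x)$, and $\delta_i(y)\le1$
forces two equalities.

A \emph{move} joins two distinct near-solutions that are both adjacent to
the same point of defect zero outside $J$. Moves preserve all parities.
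Pushing a near-solution either gives a solution or makes a move.

A set of near-solutions is \emph{complete} for $J$ if it contains one
with hole $i$ for every index $i$ at which $(b_i,p_i)$ is not constant on
$J$. In the next two lemmas, time is measured in $|I|$ and the diameter
of $J$, and membership tests in $J$ have unit cost.

\begin{lemma}\label{l:link}
Given a complete set and two near-solutions $x$ and $y$, we can find in
polynomial time either a solution or a sequence of moves joining $x$ to
$y$.
\end{lemma}

\proof
We stop as soon as a push gives a solution. Since moves are reversible,
it is enough to show how moves on $x$ and $y$ can reduce their distance
when $x\ne y$. If they differ at the hole of $x$, we push $x$ towards
$y$.

Otherwise $\delta(x)=\delta(y)$. Put $\Delta=x-y$, choose an index at
which $x$ and $y$ differ, and let $w$ be a member of the complete set
with its hole there. This is not the hole of $x$, so we can push $x$
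towards $w$. We obtain $x'=x+s+t$ with $t\ne-s$. As $x$ and $y$ agree on
the entry changed by $s$, the vector $s$ is also a step from $y$ towards
$x'$, and it lowers the defect of $y$. Pushing with this step gives
$y'=y+s+t'$, where
\[ x'-y'=\Delta+t-t' \quad\mbox{and}\quad \|x'-y'\|=\|\Delta+t\|-1. \]
If $\|\Delta+t\|<\|\Delta\|$, the distance has dropped. So assume that
$\|\Delta+t\|=\|\Delta\|+1$, which leaves the distance unchanged. On the
entry changed by $t$, the vector $\Delta+t$ then has the sign of $t$.
Hence $t'\ne-t$.

If $t'\ne t$, these two steps change different entries, so $x'$ and $y'$
differ on the entry changed by $t$. This entry is at the hole of $x'$,
and one more push reduces the distance. If $t'=t$, the difference is
still $\Delta$ and $x'$ is closer to $w$ than $x$ was. We then start again
from $x'$ and $y'$, keeping the same $w$. This last case occurs at most
$\|x-w\|$ times in succession.
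\qed

It follows that each change of parity pays for one unit of defect.

\begin{lemma}\label{l:repair}
Suppose we are given a complete set, a near-solution $x^0$, and a point
$y\in J$ whose defect is at most the number of components in which $y$
and $x^0$ have different parities. Then we can find a solution in
polynomial time.
\end{lemma}

\proof
While the defect of $y$ is at least two, push $y$ towards $x^0$. Both
kinds of push preserve the hypothesis on $y$, and both reduce the
distance to $x^0$. We end with a solution, or with a near-solution whose
parities are not those of $x^0$. No sequence of moves joins the latter to
$x^0$, so Lemma~\ref{l:link} returns a solution.
\qed

\subsection{Jump systems in the plane}

Lemma~\ref{l:repair} will let us use forbidden counts at distance one
from $K$. We must avoid those that are further away. For a finite
non-empty $A\subseteq\Z^2$, its \emph{octagon} is
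\[ O(A)=\{z\in\Z^2 \mid u\cdot z\ge\min_{a\in A}u\cdot a
 \mbox{ for all } u\in\{-1,0,1\}^2\}. \]
A point $z$ is a \emph{crossing} of $K\subseteq\Z^2$ if the horizontal
and vertical lines through $z$ miss $K$ and the four points
$z+(\pm1,\pm1)$ are in $K$. We call these four points \emph{corners} of
$K$.

\begin{lemma}\label{l:far}
Let $K\subseteq\Z^2$ be a finite non-empty jump system and let $z\in\Z^2$
be at distance $d\ge2$ from $K$. Suppose that for each
$u\in\{-1,0,1\}^2$ some $y\in K$ has $u\cdot(y-z)\le d-2$. Then $d=2$ and
$z$ is a crossing of $K$.
\end{lemma}

\proof
Take $z=0$. The hypotheses are invariant under the symmetries of the
square, and no point of $K$ has norm less than $d$. Let $p\in K$ have
norm $d$. If $p$ is on an axis, say $p=(d,0)$, the step $-e_1$ towards a
point with smaller first entry shows that $(d-1,1)$ or $(d-1,-1)$ is in
$K$. We may thus assume that $p_1,p_2\ge1$.

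Among the points $y\in K$ with $y_1+y_2<d$, choose one closest to $p$. If
$y_i>p_i$, the step $-e_i$ from $y$ towards $p$ would give a closer such
point. So $y\le p$. The axiom from $p$ towards $y$ now puts some $p-e_i$
or $p-e_i-e_j$ in $K$. All these have norm less than $d$, except $p-2e_i$
when $p_i=1$. By symmetry, $(1,h)$ and $(-1,h)$ are in $K$, where
$h=d-1$.

Take the step $-e_2$ from $(1,h)$ towards a point with second entry less
than $h$. It shows that $(2,h-1)$ or $(1,h-2)$ is in $K$. The first is
impossible: the step $-e_2$ from $(-1,h)$ towards it would put $(-1,h-1)$
or $(0,h-1)$ in $K$. The second has norm at least $d$ only if $h=1$.
Hence $d=2$ and $(1,-1)\in K$. In the same way $(-1,-1)\in K$.

Finally, if $(0,m)\in K$ with $m>0$, the step $-e_1$ from $(1,-1)$
towards it would put $(0,-1)$ or $(0,0)$ in $K$. The other three
half-axes are symmetric.
\qed

A \emph{hop of $K$ through $q$} joins two distinct points of $K$ that are
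both adjacent to $q\notin K$. Hops cannot leave the set of corners.

\begin{lemma}\label{l:corner}
Let $p$ be a corner of a jump system $K\subseteq\Z^2$, and let a hop
through $q$ join $p$ to $p'$. Then the hop is horizontal or vertical, the
line through $q$ perpendicular to it misses $K$, and $p'$ is a corner.
\end{lemma}

\proof
By symmetry, the crossing is $0$, $p=(1,1)$, and $q$ is $(0,1)$ or
$(2,1)$. In the first case $p'=(-1,1)$ and we are done. Let $q=(2,1)$.
Suppose $(2,2)\in K$. The step $e_1$ from $(1,-1)$ towards it gives
$(2,-1)\in K$. The step $e_2$ from there puts $(2,0)$ or $(2,1)$ in $K$,
which is false. So none of $(2,0)$, $(2,1)$, $(2,2)$ is in $K$. The step
$e_1$ from $p$ then shows that no point of $K$ has first entry $2$. Hence
$p'=(3,1)$. The step $e_1$ from $(1,-1)$ towards $p'$ gives $(3,-1)\in K$,
so $(2,0)$ is a crossing and $p'$ is a corner.
\qed

Fix $\alpha\in K$. For a finite set $A$ containing $\alpha$, we define
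its \emph{cover} $E(A)$ as follows.
\begin{itemize}
\item If $\alpha$ is a corner of $K$, then $E(A)$ is the set of points of
$\alpha+2\Z^2$ in the smallest box containing $A$.
\item Otherwise, $E(A)$ is the set of points of $O(A)$ with the parity of
$\alpha$.
\end{itemize}
The cover grows with $A$, and it is a jump system. In the first case it
is a product of two one-dimensional jump systems. In the second, given a
step $s$ from $x$ towards $y$, take $t$ in the other coordinate if $x$
and $y$ differ there, and $t=s$ if they do not. For each
$u\in\{-1,0,1\}^2$, the number $u\cdot(x+s+t)$ then lies between
$u\cdot x$ and $u\cdot y$.

\begin{lemma}\label{l:cover}
Let $K$ and $Q$ be disjoint finite jump systems in $\Z^2$. Let
$\alpha\in K$, and suppose no point of $Q$ has the parity of $\alpha$. Let
$A$ be the set of points reachable from $\alpha$ by hops of $K$ through
points of $Q$. Then $A\subseteq E(A)$, and every point of $E(A)$ is
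within distance one of $K$.
\end{lemma}

\proof
Suppose first that $\alpha$ is a corner, and let $R$ be the smallest box
containing $A$. By Lemma~\ref{l:corner}, $A\subseteq\alpha+2\Z^2$. Any
axis-parallel line that meets $R$ and is at odd distance from $\alpha$ is
crossed by one of the hops, and so misses $K$. Thus
$K\cap R\subseteq\alpha+2\Z^2$. The axiom now lets us move any point of
$K\cap R$ by two, in either coordinate, towards any other. Since $A$
touches all four sides of $R$, we get $E(A)\subseteq K$.

Suppose next that $\alpha$ is not a corner. Hops preserve parity, so
$A\subseteq E(A)$. Assume that some $z\in E(A)$ is at distance at least
two from $K$. As $z\in O(A)$, Lemma~\ref{l:far} shows that $z$ is a
crossing. The set $A$ must then have points strictly on both sides of
each of the two lines through $z$. So one of the hops is horizontal and
one is vertical.

We claim that $z$ is adjacent to a point $q\in Q$. If not, by parity its
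distance $d$ from $Q$ is at least three. Every point of $A$ is adjacent
to a point of $Q$. So for each $u\in\{-1,0,1\}^2$ some $y\in Q$ has
$u\cdot(y-z)\le1\le d-2$. Lemma~\ref{l:far}, applied to $Q$, gives $d=2$,
which is a contradiction.

The point $q$ is adjacent to a corner $p$ of $K$, and $\alpha$ is
adjacent to some $q'\in Q$. Consider $J=Q\times K$, with two indices. It
has no solution, since $Q$ and $K$ are disjoint. The horizontal and the
vertical hop supply a complete set. By Lemma~\ref{l:link}, a sequence of
moves joins $(q,p)$ to $(q',\alpha)$. Each move either fixes the point of
$K$ or changes it by a hop. By Lemma~\ref{l:corner}, $\alpha$ is a
corner, contrary to our assumption.
\qed

\subsection{The algorithm}

Let $I=V\times\{1,2\}$ and let $B\subseteq\Z^I$ be the set of vectors
$(c(v))_{v\in V}$ over all assignments within the domains. Write
$b_v\in\Z^2$ for the part of $b$ that concerns $v$. The set $B$ is the
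Minkowski sum of one set of unit vectors per variable, so it is a jump
system. Membership in $B$ is a bipartite flow problem. Given finite jump
systems $K_v\subseteq\Z^2$, put
\[ J=B\times\prod_{v\in V}K_v. \]
The solutions of $J$ are the pairs $(b,b)$ where $b$ comes from an
assignment with $c(v)\in K_v$ for all $v$.

\begin{lemma}\label{l:augment}
Given the sets $K_v$ as lists and a near-solution $x^0$ of $J$, we can in
polynomial time find a solution or show that there is none.
\end{lemma}

\proof
Write $x^0=(b^0,(\alpha_v)_{v\in V})$. We maintain a set $F\subseteq I$
and, for each $i\in F$, a near-solution with hole $i$ that agrees with
$x^0$ at all indices outside $F$. At the start, $F$ consists of the hole
of $x^0$. Each round finds a solution, or enlarges $F$, or shows that
there is no solution.

\medskip\noindent{\em Restricted problems.}
Let $r$ range over the zero vector and the vectors that change one entry,
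at an index outside $F$, by $\pm1$. Put
\[ J^r=\{x \mid x \mbox{ agrees with } x^0 \mbox{ outside } F,
 \mbox{ and } x\in J \mbox{ or } x+r\in J\}. \]
To obtain $J^r$, we intersect $J$ with a box and, if $r\neq0$, project
out one entry and put it back as a constant. So $J^r$ is a product
$B^r\times\prod_v K_v^r$ of jump systems. It contains $J^0$, and our
near-solutions are complete for it. A solution $x$ of any $J^r$ ends the
round. Either $x$ is a solution of $J$, or $x+r$ is a near-solution of
$J$ whose hole we add to $F$.

\medskip\noindent{\em Growing the covers.}
Start the round with $A_v=\{\alpha_v\}$. Let $E_v$ always denote the
cover $E(A_v)$, taken with respect to $K_v^0$ and $\alpha_v$. Define
\[ Q_v=\{b_v \mid b\in B^0 \mbox{ and } b_u\in E_u
 \mbox{ for all } u\ne v\}. \]
This is a jump system by Fact~\ref{f:bc}: subtract
$\{0\}\times\prod_{u\ne v}E_u$ from $B^0$, fix the coordinates of all
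$u\neq v$ to zero, and project. All points of $B$ have the same parity,
which differs from that of $(\alpha_u)_{u\in V}$ because $x^0$ has defect
one. The points of $E_u$ have the parity of $\alpha_u$. Hence no point of
$Q_v$ has the parity of $\alpha_v$.

We visit the values cyclically. At $v$ we compute $Q_v$ and apply the
following test.
\begin{quote}
(a) Does $Q_v$ meet $K_v^r$ for some $r$?
\end{quote}
If not, we replace $A_v$ by the set of points reachable from $\alpha_v$
by hops of $K_v^0$ through points of $Q_v$. The case $r=0$ of the test
shows that Lemma~\ref{l:cover} applies. So, at all times, $E_v$ contains
$A_v$ and lies within distance one of $K_v^0$. By induction, the sets
$A_v$, $E_v$ and $Q_v$ only grow. As $A_v\subseteq K_v$, after
polynomially many visits either test (a) has succeeded or a whole cycle
has changed nothing. In the second case we apply one more test.
\begin{quote}
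(b) Are there $r$ and $b\in B^r$ with $b_v\in E_v$ for all $v$?
\end{quote}

\medskip\noindent{\em Implementation.}
We decide membership in $Q_v$, for each point of $\{0,\ldots,n\}^2$, by
an integer program. There is a 0/1 unknown for each variable and each
value in its domain. There is one equation per variable, and one
equation defining each count $b_{u,j}$. The condition $b_u\in E_u$ is
expressed with two further integer unknowns $g,h$ by
\[ b_u=\alpha_u+(2g,2h) \quad\mbox{or}\quad b_u=\alpha_u+(g+h,g-h), \]
together with bounds on $g$, $h$, $b_{u,1}$ and $b_{u,2}$. Fixed entries
are expressed by bounds too. In each column the absolute values sum to at
most two, so Fact~\ref{f:ej} applies. Test (b) is handled in the same
way, since replacing $b$ by $b+r$ only changes a right-hand side.

\medskip\noindent{\em If a test succeeds.}
Let $b$ be the vector that it provides. For test (a) at $v$, put
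$p_v=b_v$. For each remaining value $u$ we have $b_u\in E_u$, and we let
$p_u$ be a point of $K_u^0$ nearest to $b_u$. Then $(b,p)\in J^r$. Each
$u$ with $p_u\ne b_u$ contributes exactly one to the defect, and for such
$u$ the parity of $p_u$ differs from that of $\alpha_u$.
Lemma~\ref{l:repair} therefore gives a solution of $J^r$.

\medskip\noindent{\em If both tests fail.}
We show that $J$ has no solution. Suppose $y$ is one, and push $x^0$
repeatedly towards $y$. Consider the initial part of this sequence that
consists of near-solutions in $J^0$. Their holes are in $F$.

We claim that they all have $p_v\in A_v$ for all $v$. This holds for
$x^0$, and a move in the component $B$ does not affect it. A move in the
component $K_v$ passes through a point $(b,b)$ with $b\in B^0$ and
$b_u=p_u\in A_u\subseteq E_u$ for $u\ne v$. So $b_v\in Q_v$, and the move
is a hop of $K^0_v$ through $b_v$. Since $A_v$ is closed under such hops,
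the claim follows.

Let $x$ be the last point of this initial part and $s$ the step of the
next push. This push gives either the solution $x+s$ or a near-solution
outside $J^0$. In both cases it gives $x+s+r$ for one of our vectors $r$.
Thus $x+s=(b,b)$ is in $J^r$. If $s$ is in the component $K_v$, then
$b_v\in Q_v\cap K_v^r$ as above, and test (a) succeeds. If $s$ is in the
component $B$, then $b\in B^r$ and $b_v\in A_v\subseteq E_v$ for all $v$,
so test (b) succeeds. Either is a contradiction.
\qed

\begin{theorem}\label{t:easy}
Consider two sequences of distinct variables and, for each $v\in V$, a
jump system $K_v\subseteq\{0,\ldots,n\}^2$ given as a list. In polynomial
time we can find an assignment with $c(v)\in K_v$ for all $v$, or show
that there is none.
\end{theorem}

\proof
We may assume that no $K_v$ is empty. Replace each $K_v$ by the jump
system $K_v+R_v$, where $R_v$ is the box $[-n,n]^2$. Any assignment
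satisfies the resulting constraint. Now shrink the boxes to $\{0\}$,
moving one side of one box by one unit at a time. After each of these
$4n|V|$ operations, the current assignment is either still satisfying, or
has a single count which is at distance one from its set. In the second
case we have a near-solution and apply Lemma~\ref{l:augment}. If it finds
a solution, a flow gives a new assignment. If it does not, the original
constraint has no solution either, as $K_v\subseteq K_v+R_v$.
\qed

Intersection with a box preserves the jump axiom.
Theorems~\ref{t:hard} and~\ref{t:easy} thus give our main result.

\begin{theorem}\label{t:main}
Let $K\subseteq\N^2$ have a polynomial membership test. Enforcing GAC on
$\occ_K$ is polynomial if $K$ is a jump system, and NP-hard otherwise.
\end{theorem}

\section{Counting Constraints with Costs}\label{sec:cost}

We return to one sequence. Call $f:\N\to\Z\cup\{+\infty\}$ \emph{nearly
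convex} if, whenever $f(a)$ and $f(b)$ are finite and $b-a\ge3$, there is
an integer $c$ with $a<c<b$ such that $(c,f(c))$ is on or below the chord
from $(a,f(a))$ to $(b,f(b))$. For example, we may take a convex function
and add non-negative or infinite penalties at any set of points, no two
of which are consecutive.

\begin{theorem}\label{t:cost}
Let $f:\N\to\Z\cup\{+\infty\}$ be computable in polynomial time. On one
sequence of distinct variables, enforcing GAC on $\occcost_f$ is
polynomial if $f$ is nearly convex, and NP-hard otherwise. The algorithm
also applies when each value has its own nearly convex function.
\end{theorem}

\proof
Suppose that $f$ is strictly above the chord at all integers strictly
between $a$ and $b$, where $b-a\ge3$. Take an instance of 3-dimensional
matching with $m$ triples and dimensions of size $\ell$. Use the
construction of Theorem~\ref{t:hard} with preload $a$, with $b-a$ slots,
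and with gadget 1 throughout. Every count is in $[a,b]$, and the counts
sum to $(m-\ell)a+\ell b$. The cost is therefore at least
$(m-\ell)f(a)+\ell f(b)$, with equality iff each triple takes all of its
gadget variables or none. Fixing $N$ to this number gives a constraint
that is satisfiable iff there are $\ell$ disjoint triples.

Now let each $f_v$ be nearly convex and restrict it to $\{0,\ldots,n\}$.
It is enough to find an assignment of minimum cost. Let $T_v$ be the set
of points where $f_v$ is finite and equal to its lower convex envelope.
It includes the first and last points where $f_v$ is finite. Between
successive members of $T_v$, the function is strictly above the chord. So
successive members differ by at most two. In particular, the points where
$f_v$ is finite form a jump system. Theorem~\ref{t:easy} thus gives an
assignment of finite cost if there is one.

We improve this assignment by local search. Let $c_v$ be the current
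count of $v$. If $c_v\in T_v$, let $P_v$ be the longest arithmetic
progression of difference two that contains $c_v$ and is contained in
$T_v$. Otherwise let $P_v=\{c_v\}$. A \emph{neighbour} is an assignment
whose count is in $P_v$ for all but at most two values $v$. To find a
cheapest neighbour, enumerate the exceptional values and their counts.
Write each other count as $\min P_v$ plus twice a sum of $|P_v|-1$
unknowns in $\{0,1\}$, whose costs are the successive increments of $f_v$
on $P_v$. These increments are non-decreasing, so the encoding is exact.
Fact~\ref{f:ej} applies.

Suppose that an optimal assignment has counts $c^*_v$ and is cheaper than
the current one by $\Delta>0$. We show that some neighbour is cheaper by
more than $\varepsilon=\Delta/(2n)$. View assignments as factors of the
bipartite graph of variables and values. A variable must have degree one.
The allowed degrees $L_v$ of a value $v$ are $c_v$, $c_v^*$ and the
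members of $T_v$ between them. They form a jump system. Give each edge at
$v$ the slope of the chord of $f_v$ between $c_v$ and $c^*_v$ as its
weight, or zero if $c_v=c_v^*$. Add $\varepsilon$ to each edge that is
not in the current assignment.

On $L_v$, the function $f_v$ is on or below this chord. So, if a factor
changes $j$ variables, its change in weight is at least its change in
cost plus $j\varepsilon$. Equality holds for the optimal assignment,
which is therefore lighter than the current one. Fact~\ref{f:dp} gives a
lighter factor, with counts $c'_v$, that changes at most two blocks. It
is cheaper by more than $\varepsilon$.

It remains to see that this factor is a neighbour. Let $c'_v\ne c_v$ be in
the same block of $L_v$ as $c_v$. The integers of the other parity
between them are not in $T_v$. The integers adjacent to these must then
be in $T_v$, so $c'_v\in P_v$.

Moving to a cheapest neighbour thus multiplies the excess over the
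optimum by at most $1-1/(2n)$. Costs are integers of polynomial length,
so we reach the optimum in polynomially many iterations.
\qed

\section{Using the Dichotomies}\label{sec:use}

\subsection{Existing constraints}

Write $(x,y)$ for the two counts of a value. The \texttt{Same} and
\texttt{UsedBy} constraints allow $x=y$ and $x\ge y$ respectively. Both
sets are jump systems, in agreement with \cite{same}. The
\texttt{Disjoint} constraint allows $xy=0$, which has the violation
$((0,2),(1,0),e_1)$. It is the case $N=M=0$ of \texttt{Common}. The
\texttt{Among} constraint with variables in place of its values, when all
of the first sequence must be counted, allows ``$x=0$ or $y\ge1$''. This
has the violation $((2,1),(0,0),-e_2)$. The hardness results of
\cite{bhhw} for these three constraints therefore follow from
Theorem~\ref{t:hard}.

An upper bound on the number of values used has $f(c)=\min(c,1)$. This
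function is above its chord between $0$ and $3$, which explains the
hardness of \texttt{NValue}. A lower bound has the opposite function,
which is convex. An upper bound on the number of values used exactly once
is not convex, but it is nearly convex and so tractable. A lower bound on
the same number is NP-hard, by the chord between $1$ and $4$.

\subsection{Combining constraints}

Conjoining two counting constraints on the same sequences intersects
their sets. Theorem~\ref{t:main} therefore classifies every such
conjunction on two sequences. The rule in the introduction is
\[ K=\{(x,y)\in\N^2\mid x\ne1 \mbox{ and } x\le y+2\}. \]
A step onto the line $x=1$ can be repeated, and a step across the
boundary $x=y+2$ can be completed along this boundary. So $K$ is a jump
system and GAC is polynomial. With $x\le y+1$ instead,
$((0,0),(2,1),e_1)$ is a violation and GAC is NP-hard. Each of the two
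conjuncts is tractable on its own.

Such checks can be automated. If $K$ is defined in Presburger arithmetic,
then the jump axiom for $K$ is a Presburger sentence, and its truth is
decidable.

\begin{corollary}
Given a Presburger formula defining $K\subseteq\N^2$, we can decide which
case of Theorem~\ref{t:main} applies to $\occ_K$.
\end{corollary}

\subsection{Generalising graph factors}

The algorithm is not confined to bipartite graphs.

\begin{corollary}
Let each end of each edge of a graph have one of two colours, and let
each vertex have a finite jump system in $\N^2$, given as a list. We can
decide in polynomial time whether some set of edges gives every vertex a
pair of coloured degrees in its jump system.
\end{corollary}

\proof
Make each vertex a value. For an edge $uv$ whose ends have colours $i$
and $j$, add a value $g$ with the jump system $\{0,e_i+e_j\}$. Add a
variable with domain $\{u,g\}$ to sequence $i$, and one with domain
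$\{v,g\}$ to sequence $j$. Either both take $g$, or neither does and the
edge is selected. Now apply Theorem~\ref{t:easy}.
\qed

\section{Related Work}\label{sec:related}

The case of one sequence without costs is the general factor problem on
bipartite graphs. Lov\'asz \cite{lovasz72} developed the structure theory
of general factors and identified the role of long gaps. Cornu\'ejols
\cite{cornuejols} gave a polynomial algorithm. Samer and Szeider
\cite{samer} applied it to \texttt{Gcc}. Jump systems were introduced by
Bouchet and Cunningham \cite{bc}, and their membership problem was
studied by Lov\'asz \cite{lovasz97}. Geelen \cite{geelen} characterised
planar jump systems in terms of their missing points and lines.
Lemmas~\ref{l:far} and~\ref{l:corner} are facts of the same kind, which
we proved directly.

The closest algorithmic work concerns Boolean problems in which each
variable occurs twice and each relation is a delta-matroid, that is, a
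0/1 jump system \cite{feder}. Polynomial algorithms are known for linear
delta-matroids \cite{gim}, and for even and efficiently coverable ones
\cite{kkr}. The plan of letting one vertex change parity, while the
others are replaced by sets of constant parity, goes back to Cornu\'ejols
and Seb\H{o} \cite{cornuejols,sebo}. We take the idea of a cover from
Kazda, Kolmogorov and Rol\'{\i}nek \cite{kkr}. Lemma~\ref{l:link} is in
the spirit of Gallai's lemma and of Lov\'asz's analysis of critical
graphs.

The covers of \cite{kkr} are fixed in advance. If such a cover adds a
tuple two flips away from a reachable one, both intermediate tuples must
be in the relation. This condition fails for our rule on trainees. With
three trainees and one supervisor, the allowed counts are $(0,0)$,
$(2,0)$, $(0,1)$, $(2,1)$ and $(3,1)$. Hops lead from $(0,0)$ to $(3,1)$,
so a cover must add a tuple with count $(1,1)$, yet $(1,0)$ is forbidden.
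Lemma~\ref{l:repair} needs only one allowed neighbour, and
Lemma~\ref{l:cover} obtains it by fitting the cover to the rest of the
instance.

For costs, the convex case is a classical flow problem. Apollonio and
Seb\H{o} \cite{as} studied convex degree costs in general graphs, and
Hebrard et al.\ \cite{soft} classified the soft constraints of difference
and equality. The combinatorial core of the algorithm in
Theorem~\ref{t:cost} is the theorem of Dudycz and Paluch \cite{dp}. What
we add is the passage from linear weights to nearly convex costs, and the
matching hardness result.

Other general studies of global constraints ask different questions.
Bulatov and Marx \cite{bm} classify constraint languages over a fixed
domain in the presence of a cardinality constraint. Cohen et al.\
\cite{cjtz} give tractable classes of problems with several global
constraints. Parameterised complexity and kernels are studied in
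\cite{param,gs}, and decompositions into clauses in \cite{bknw}.

\section{Conclusions}\label{sec:conc}

We have determined the complexity of GAC for every constraint that
applies a fixed condition to the occurrences of each value in two
sequences of distinct variables. Unless P=NP, the tractable conditions
are exactly the jump systems. On one sequence, and under the same
assumption, a sum of occurrence costs can be bounded from above tractably
exactly when the cost is nearly convex.

Two questions remain. For three or more sequences we have proved only
that failure of the jump axiom gives NP-hardness.
Section~\ref{sec:repair} holds in any dimension, but our covers use the
geometry of the plane. With enough sequences, and different sets for
different values, the question includes Feder's problem on arbitrary
delta-matroids \cite{feder}. We have also not classified costs that
depend on the counts in two sequences.

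\end{document}
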